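# An Exact Temperature Threshold for Uniqueness, Stability and Tractability in On-Policy Linear Value Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-based reinforcement learning algorithm that fits its value function on its own data can oscillate indefinitely. Cautious policy programming (CPP) counters this with an entropy bonus, a KL penalty and policy interpolation. We locate the exact limit of these remedies in finite discounted Markov decision processes. It is $\tau=\varepsilon/(1-\gamma)$, where $\tau$ is the entropy weight and $\varepsilon$ bounds the sup-norm soft Bellman error at a fixed point.

Our main tool is a global inequality: the on-policy temporal-difference operator is strictly monotone on the generally nonconvex set of functions with error at most $(1-\gamma)\tau$. Hence every closed convex function class has at most one fixed point of that accuracy. Above the threshold, CPP with exact linear regression converges to it locally. If equally accurate fixed points exist at all higher temperatures, annealed CPP reaches it in a number of iterations polynomial in the feature conditioning and the problem parameters.

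At every temperature below the threshold, there are well-conditioned linear instances meeting the same accuracy assumption on which these conclusions fail. Fixed points can be exponentially many, CPP can oscillate under every schedule of KL weights and interpolation coefficients with infinite total step size, and finding an approximate fixed point is PPAD-hard.

## 1. Introduction

A reinforcement learning (RL) system is hard to deploy if further training can undo what it has learned. Value-based methods are prone to this failure. With function approximation, their return may rise and fall forever, even when every expectation is computed exactly. This is known as *policy oscillation* or *chattering* [7, 8, 9].

Exact dynamic programming converges because it is a contraction. On-policy approximation adds a feedback loop. The value function determines the policy, the policy determines the data, and the data determine where the next regression places its error.

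Two remedies are common. One interpolates between the new policy and the old one [2, 3]. The other adds entropy and Kullback–Leibler (KL) terms to the reward [4, 5, 6]. Zhu, Kitamura and Matsubara [1] combine them in *cautious policy programming* (CPP) and observe a trade-off between performance and stability. Their analysis treats approximation error as an external input, so it does not cover the feedback loop.

How much regularization does this loop require? When there is too little, can a better interpolation rule, or a different algorithm, make up for it?

We show that one number answers both questions. Call a fixed point of the loop a *rest point*, and let $\varepsilon$ bound its sup-norm soft Bellman error. In the worst case, uniqueness, stability and computational tractability all change at the entropy weight
$$\tau=\frac{\varepsilon}{1-\gamma}.$$
The constant is exact for every discount factor. The KL weight, the interpolation coefficient and the size of the problem do not enter.

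Our contributions are as follows.

- We prove that the on-policy temporal-difference (TD) operator is strictly monotone on the set of functions with error at most $(1-\gamma)\tau$. Thus a closed convex class has at most one rest point in this set. Moreover, linear soft Q-learning with fresh on-policy samples converges whenever its error is asymptotically within this bound.
- Above the threshold, we prove local convergence of linear CPP with exact regression, for every constant KL weight and positive interpolation coefficient. When accurate rest points also exist at all higher temperatures, annealing gives convergence from an explicit starting point, with a polynomial bound.
- Arbitrarily little below the threshold, we prove non-uniqueness, persistent oscillation of CPP, and PPAD-hardness, under the same accuracy assumption.

Sections 2 and 3 review related work and the setting. Section 4 gives the positive results and Section 5 the negative ones. Section 6 discusses their scope, and Section 7 concludes. All proofs are in the Appendix.

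## 2. Related Work

For a fixed policy, Tsitsiklis and Van Roy [10] showed that on-policy linear TD is governed by a negative definite matrix. Theorem 2 is a nonlinear counterpart for control. De Farias and Van Roy [11] proved that on-policy fixed points exist for softmax policies. Convergence is known when the policy depends on the values with a sufficiently small Lipschitz constant [12, 13, 14]. The required smallness involves the reward scale, mixing constants and feature conditioning. Zhang et al. [15] obtain convergence to a region and describe the behavior at large Lipschitz constants as open. Our condition involves only the Bellman error, so it permits nearly greedy policies when the fit is good.

KL regularization averages errors across iterations [4, 5, 6]. This is effective when the errors cancel, whereas ours are a deterministic function of the current iterate.

The closest algorithmic work is that of van der Laan and Kallus [16]. They prove local contraction of soft fitted Q-iteration in an occupancy norm, and connect contraction regions by temperature annealing. Theorem 5 follows this plan. Their local contraction holds the occupancy fixed across updates. Our threshold comes from the response of the occupancy to the policy, multiplied by a nonzero Bellman error.

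A uniqueness threshold that is also a complexity threshold is familiar from the hard-core model [18, 19]. In performative prediction, a related feedback loop has a contraction regime [20], with PPAD-hardness beyond it [21]. PPAD-hardness is also known for mean-field games [22]. In those two settings the environment reacts to the learner. Here the environment is fixed, and only the regression weights react. Our reduction starts from Pure-Circuit [17].

## 3. Preliminary

### 3.1. Reinforcement Learning

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$, kernel $P$, rewards $r\in[-1,1]$, discount $\gamma\in(0,1)$ and initial distribution $\nu$. Unreachable states are deleted. The occupancy and normalized return of a policy are
$$d^\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr\nolimits_\pi(s_k=s,a_k=a),\qquad J(\pi)=\langle d^\pi,r\rangle .$$
Products of functions are pointwise, $\langle f,g\rangle=\sum_{s,a}f(s,a)g(s,a)$, and $\|f\|_d^2=\langle d,f^2\rangle$. Policies have full support unless stated otherwise, so $d^\pi>0$.

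We use the following known inequality (compare [24]).

**Lemma 1.** *For any two policies,*
$$(1-\gamma)\,\mathrm{KL}(d^{\pi_1}\|d^{\pi_2})\le \mathbb E_{s\sim d^{\pi_1}}\mathrm{KL}\big(\pi_1(\cdot|s)\,\|\,\pi_2(\cdot|s)\big).$$

*Proof.* See Section A.1.

### 3.2. Cautious Policy Programming and Its Rest Points

We normalize entropy as $\mathcal H(q)=-\mathrm{KL}(q\|\mathrm{uniform})$. At a fixed temperature, this differs from using Shannon entropy only by a constant shift of the rewards. For a temperature $\tau>0$, define
$$\pi_Q(a|s)\propto e^{Q(s,a)/\tau},\qquad V_Q(s)=\tau\log\frac1{|\mathcal A|}\sum_ae^{Q(s,a)/\tau},\qquad b_Q=r+\gamma PV_Q-Q .$$
The *error* of $Q$ is $\|b_Q\|_\infty$. We write $d_Q=d^{\pi_Q}$.

Let $\mathcal F$ be a nonempty closed convex class of functions, and let $\Pi_\pi$ be the projection onto $\mathcal F$ in $\|\cdot\|_{d^\pi}$. The class is *linear* if $\mathcal F=\{Q_\theta=\phi^\top\theta:\theta\in\mathbb R^n\}$ for linearly independent features.

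Given a KL weight $\sigma\ge0$ and an interpolation coefficient $\zeta\in[0,1]$, one iteration of CPP is
$$
\begin{aligned}
V_K(s)&=\max_q\Big\{\textstyle\sum_aq(a)Q_K(s,a)+\tau\mathcal H(q)-\sigma\,\mathrm{KL}(q\|\pi_K(\cdot|s))\Big\},\\
\pi_{K+1}&=\zeta g_K+(1-\zeta)\pi_K,\\
Q_{K+1}&=\Pi_{\pi_{K+1}}(r+\gamma PV_K).
\end{aligned}\tag{1}
$$
Here $g_K\propto\pi_K^\alpha e^{(1-\alpha)Q_K/\tau}$ is the maximizer in the first line, with $\alpha=\sigma/(\tau+\sigma)$. This is the scheme of [1] with one backup per iteration, exact on-policy regression, and the interpolated policy stored exactly. Its *effective step size* is $\chi=\zeta(1-\alpha)$.

A function $Q\in\mathcal F$ is a *rest point* if $Q=\Pi_{\pi_Q}(r+\gamma PV_Q)$. Equivalently,
$$\langle d_Qb_Q,\,f-Q\rangle\le0\quad\text{for all }f\in\mathcal F.\tag{2}$$
For every $\sigma$ and every $\zeta>0$, the stationary pairs of (1) are exactly the pairs $(Q,\pi_Q)$ with $Q$ a rest point. Indeed, $g_K=\pi_K$ holds exactly when $\pi_K=\pi_{Q_K}$, and then $V_K=V_{Q_K}$.

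We call $Q\in\mathcal F$ a *$\delta$-rest point* if $\|Q-\Pi_{\pi_Q}(r+\gamma PV_Q)\|_\infty\le\delta$.

## 4. Above the Threshold

### 4.1. Monotonicity of On-Policy Temporal Differences

The expected on-policy TD update at $Q$ is $d_Qb_Q$. The next theorem compares this update at two different functions. It involves no function class.

**Theorem 2.** *In any finite discounted MDP, if $Q_1\ne Q_2$ both have error at most $(1-\gamma)\tau$, then*
$$\big\langle d_{Q_1}b_{Q_1}-d_{Q_2}b_{Q_2},\;Q_1-Q_2\big\rangle<0 .$$

*Proof.* See Section A.2.

Functions on the segment between $Q_1$ and $Q_2$ can have much larger error than its endpoints. The theorem therefore does not follow by integrating a derivative bound along that segment. The proof uses a nonquadratic potential to bound the divergence between the two occupancies in terms of $Q_1-Q_2$ and the two residuals.

**Corollary 3.** *Every closed convex class has at most one rest point with error at most $(1-\gamma)\tau$.*

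*Proof.* See Section A.2.

### 4.2. Oscillation Requires a Large Error

For a linear class, on-policy soft Q-learning draws a fresh sample $(s,a)\sim d_{Q_{\theta_K}}$, $s'\sim P(\cdot|s,a)$, and updates
$$\theta_{K+1}=\theta_K+\eta_K\big(r(s,a)+\gamma V_{Q_{\theta_K}}(s')-Q_{\theta_K}(s,a)\big)\phi(s,a).\tag{3}$$
The step sizes are deterministic and positive, with $\sum\eta_K=\infty$ and $\sum\eta_K^2<\infty$.

**Theorem 4.** *From any initial weights, almost surely, either (3) converges to a rest point or*
$$\limsup_{K\to\infty}\|b_{Q_{\theta_K}}\|_\infty>(1-\gamma)\tau.$$

*Proof.* See Section A.3.

### 4.3. Convergence of CPP

From now on, $\mathcal F$ is linear and $0<\varepsilon\le1$. A rest point $Q$ is *$(\varepsilon,\Gamma)$-regular* if its error is at most $\varepsilon$ and
$$\|f\|_\infty\le\Gamma\|f\|_{d_Q}\quad\text{for all }f\in\mathcal F .$$
A finite $\Gamma\ge1$ always exists. For features of norm at most one, we may take $\Gamma=\lambda_{\min}^{-1/2}$, where $\lambda_{\min}$ is the least eigenvalue of their second-moment matrix under $d_Q$.

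An instance is *$(\varepsilon,\Gamma)$-regular down to $\tau$* if it has such a rest point at every temperature $t\ge\tau$. We assume no continuity in $t$, and nothing about the fit under other policies.

This accuracy assumption follows from the customary uniform error bound. Suppose that, at every $t\ge\tau$, the on-policy regression of $r+\gamma PV_Q$ has sup-norm residual at most $\varepsilon$ for all $Q\in\mathcal F$ with $\|Q\|_\infty\le(1+\varepsilon)/(1-\gamma)$. The regression then maps this ball into itself, and Brouwer's theorem supplies the required rest points.

**Theorem 5.** *Suppose $\rho=\varepsilon/((1-\gamma)\tau)<1$, and fix $\sigma\ge0$ and $\zeta\in(0,1]$. Let $Q^*$ be an $(\varepsilon,\Gamma)$-regular rest point at temperature $\tau$, with policy $\pi^*$. For the iterates of (1), started with $Q_0\in\mathcal F$, put*
$$\Delta_K=\|Q_K-Q^*\|_\infty+\tau\|\log\pi_K-\log\pi^*\|_\infty .$$
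*There is an $M$, bounded by a universal polynomial in $\Gamma$, $\frac1{1-\gamma}$, $\frac1{1-\rho}$, $\frac1\tau$ and $\frac1\chi$, with the following properties.*

*(a) If $\Delta_0\le1/M$, then $\Delta_K\le Me^{-K/M}\Delta_0$.*

*(b) Suppose the instance is $(\varepsilon,\Gamma)$-regular down to $\tau$. Start from the linear TD solution $Q_0$ of the uniform policy, and from its Boltzmann policy at the initial temperature. There is a nonincreasing temperature schedule, depending only on the parameters above and equal to $\tau$ after $M$ iterations, for which*
$$\Delta_K\le\delta\quad\text{whenever }0<\delta\le1\text{ and }K\ge M\log(2/\delta).$$

*Proof.* See Section A.4.

The return is Lipschitz in $\log\pi$, so in both cases $\sum_K|J(\pi_{K+1})-J(\pi_K)|<\infty$. Corollary 3 is what makes (b) work: it forces the accurate rest points at different temperatures to lie on one curve.

## 5. Below the Threshold

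### 5.1. A Family of Hard Instances

In the instances below, the agent makes one binary decision and then remains in an absorbing state. A residual of size about $(1-\gamma)\tau$, accumulated over the horizon, makes the regression almost exactly reproduce the agent's current preference. Arbitrarily weak couplings between decisions then determine the outcome.

**Lemma 6.** *Let $(1-\gamma)\tau<\varepsilon\le1$, let $\omega>0$ be sufficiently small in terms of $\gamma,\tau,\varepsilon$, and put $\kappa=\omega^2/3$. There is a $\mu\in[0,\gamma]$ with the following property.*

*Let $W$ be any $n\times n$ matrix with absolute row and column sums at most $2$, and let $y\in[-1,1]^n$. There is an MDP with actions $\pm1$, $n$ features, decision states $s_1,\dots,s_n$, and $O(n)$ absorbing states where the action is irrelevant, such that:*

*(i) We have $Q_\theta(s_i,a)=a\theta_i$ and $\|Q_\theta\|_\infty=\|\theta\|_\infty$. If $m_i$ is the mean action of $\pi$ at $s_i$, and $V=Q_\theta$ on the absorbing states, then $\Pi_\pi(r+\gamma PV)$ has weights*
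$$\theta'=\mu\theta+(1-\mu)\,\tau\big(m+\kappa(Wm+\omega y)\big).\tag{4}$$

*(ii) At every temperature $t\ge\tau$, rest points exist and all of them are $(\varepsilon,\sqrt{2n})$-regular.*

*Proof.* See Section A.5.

### 5.2. Non-uniqueness, Oscillation and Hardness

**Theorem 7.** *Fix any $\gamma\in(0,1)$ and $0<(1-\gamma)\tau<\varepsilon\le1$. Among two-action linear instances with $n$ features that are $(\varepsilon,\sqrt{2n})$-regular down to $\tau$, the following hold at temperature $\tau$.*

*(a) For every $n$, some instance has $3^n$ rest points, all with error at most $\varepsilon$.*

*(b) Some instance with $n=2$ has a unique rest point, numbers $J_-<J_+$, and initial pairs arbitrarily close to the rest point with this property. For all sequences $\sigma_K\ge0$ and $\zeta_K\in[0,1]$, even adaptive ones, every CPP iterate has error at most $\varepsilon$, but the iterates do not converge to the rest point. If $\sum_K\chi_K=\infty$, then $J(\pi_K)>J_+$ and $J(\pi_K)<J_-$ each occur infinitely often.*

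*(c) If $\gamma$ and $\tau$ are rational, there is a constant $\delta>0$ for which finding a $\delta$-rest point is PPAD-hard.*

*Proof.* See Section A.6.

Part (a) shows that the constant in Theorem 2 and Corollary 3 cannot be increased for any $\gamma$. Part (c) applies to all algorithms, and it meets Theorem 5 exactly.

**Corollary 8.** *Fix rational $\gamma\in(0,1)$, $\tau>0$ and $\varepsilon\in(0,1]$. The input consists of a rational MDP, rational features, $\delta\in(0,1]$ and an integer $\Gamma$ in unary. The instance is promised to be $(\varepsilon,\Gamma)$-regular down to $\tau$. Finding a $\delta$-rest point at temperature $\tau$ is*

- *solvable by annealed CPP in time polynomial in the input size and $\log(1/\delta)$, if $\tau>\varepsilon/(1-\gamma)$;*
- *PPAD-hard, even for a constant $\delta$, if $\tau<\varepsilon/(1-\gamma)$.*

*Proof.* See Section A.7.

## 6. Discussion

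The results separate the roles of the three regularizers. The entropy weight decides whether accurate rest points are guaranteed to be stable. The KL weight and the interpolation coefficient affect the speed and the transient behavior. By Theorem 7(b), no rule for choosing them extends the guaranteed stable range.

The results also quantify the trade-off between performance and stability. The policy $\pi_Q$ is optimal for the entropy-regularized problem with reward $r-b_Q$. Its normalized return is therefore within $2\varepsilon+\tau\log|\mathcal A|$ of the unregularized optimum. A loss of order $\tau$ already occurs with one state and two rewards that differ by $\tau$. Thus rest points at $\tau=\varepsilon$ lose only $O(\varepsilon\log|\mathcal A|)$, but are PPAD-hard to find. Moving to the tractable range increases the worst-case loss by a factor of order $1/(1-\gamma)$ for a fixed number of actions.

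Several limits remain.

- Theorem 5 proves convergence and finite total oscillation. It does not prove improvement at every step, and it assumes exact regression.
- Rest points with large error are not excluded.
- We do not know whether accuracy at the target temperature alone suffices for an efficient algorithm. We also do not classify the complexity at equality.
- The negative results are worst-case statements. In our construction, the amplitude of the oscillation and the constant $\delta$ shrink as $\tau$ approaches the threshold.
- Corollary 3 needs convexity, so it does not cover general neural networks.

## 7. Conclusion

On-policy temporal differences are strictly monotone among value functions with soft Bellman error at most $(1-\gamma)\tau$, and this radius is exact. For well-conditioned linear instances that stay accurate along the temperature path, it is also a computational boundary. Annealed CPP finds a rest point in polynomial time above the threshold. Below it, no algorithm does so on all such instances unless every problem in PPAD is solvable in polynomial time.

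## Appendix

### A.1. Proof of Lemma 1

The state marginal of $d^\pi$ satisfies
$$d^\pi(s')=(1-\gamma)\nu(s')+\gamma\sum_{s,a}d^\pi(s,a)P(s'|s,a).\tag{5}$$
Let $D=\mathrm{KL}(d^{\pi_1}\|d^{\pi_2})$. By (5), joint convexity and data processing, the divergence between the state marginals is at most $\gamma D$. The chain rule gives $D\le\gamma D+\mathbb E_{d^{\pi_1}}\mathrm{KL}(\pi_1\|\pi_2)$. ∎

### A.2. Proofs of Theorem 2 and Corollary 3

The proof does not use the bound on $r$, so we rescale to $\tau=1$. Write $\pi_i,V_i,d_i,b_i$ for the objects attached to $Q_i$, and put
$$u=Q_1-Q_2,\qquad v=V_1-V_2,\qquad \beta_i=\frac{b_i}{1-\gamma}\in[-1,1].$$
Then
$$u-\gamma Pv=(1-\gamma)(\beta_2-\beta_1).\tag{6}$$
Since $\|v\|_\infty\le\|u\|_\infty$, both $u$ and $v$ take values in $[-2,2]$.

**Step 1: a potential.** Define
$$\psi(u)=\begin{cases}e^{-u}-1+u,&-2\le u\le0,\\ u^2/2-u^3/24,&0\le u\le2,\end{cases}\qquad \psi^\circ(u)=u\psi'(u)-\psi(u).$$
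The function $\psi$ is nonnegative, convex and $C^2$, and it satisfies $\psi''+\psi'\ge1$. The last inequality says that $\psi(u)-u$ is a convex function of $e^{-u}$.

At each state, $\pi_1/\pi_2=e^{u-v}$. Hence $\mathbb E_{\pi_1}e^{-u}=e^{-v}$ and $\mathbb E_{\pi_1}u-v=\mathrm{KL}(\pi_1\|\pi_2)$. Jensen's inequality gives
$$\mathrm{KL}(\pi_1\|\pi_2)\le\mathbb E_{\pi_1}\psi(u)-\psi(v).\tag{7}$$
By (5), nonnegativity and convexity of $\psi$,
$$\mathbb E_{d_1}\psi(v)\ge\gamma\langle d_1,P\psi(v)\rangle\ge\gamma\big\langle d_1,\psi(u)+\psi'(u)(Pv-u)\big\rangle .$$
Average (7) over $d_1$, insert this bound and (6), and apply Lemma 1. The factor $1-\gamma$ cancels, leaving
$$\mathrm{KL}(d_1\|d_2)\le\big\langle d_1,(\beta_2-\beta_1)\psi'(u)-\psi^\circ(u)\big\rangle .\tag{8}$$
Exchanging the indices gives
$$\mathrm{KL}(d_2\|d_1)\le\big\langle d_2,(\beta_1-\beta_2)\psi'(-u)-\psi^\circ(-u)\big\rangle .\tag{9}$$

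**Step 2: reduction to one state-action pair.** Write $x=d_1(s,a)$, $y=d_2(s,a)$ and $Z=x\psi'(u)-y\psi'(-u)$. Add (8) and (9), and use $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$. We obtain
$$2\langle d_1\beta_1-d_2\beta_2,u\rangle\le\sum_{s,a}R(s,a),$$
where
$$R=\beta_1(2ux-Z)+\beta_2(Z-2uy)-x\psi^\circ(u)-y\psi^\circ(-u)-4(\sqrt x-\sqrt y)^2 .$$
If $u=0$, then $R\le0$. It remains to show that $R<0$ when $u\ne0$. The expression is unchanged by $(x,y,\beta_1,\beta_2,u)\mapsto(y,x,\beta_2,\beta_1,-u)$, so assume $0<u\le2$. Put
$$A=\psi^\circ(u)=\frac{u^2}2-\frac{u^3}{12},\qquad B=\psi^\circ(-u)=\sum_{k\ge2}\frac{(k-1)u^k}{k!},\qquad E=e^u-1-u .$$
Using $|\beta_i|\le1$ and $|p|+|q|=\max\{|p+q|,|p-q|\}$, it suffices to prove
$$\max\Big\{2u|x-y|,\ \big|\tfrac14u^2x-2Ey\big|\Big\}-Ax-By<4(\sqrt x-\sqrt y)^2.\tag{10}$$

**Step 3: four cases.** We use the following fact:
$$q\ge0\ \text{ and }\ 4(q-p)-pq>0\quad\Longrightarrow\quad px-qy<4(\sqrt x-\sqrt y)^2.\tag{11}$$
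The hypothesis says that $(4-p)(4+q)>16$, so $(4-p)x+(4+q)y>8\sqrt{xy}$. The same fact holds with $x$ and $y$ exchanged.

The left side of (10) is the maximum of four expressions.

*Case 1: $(2u-A)x-(2u+B)y$.* Since $4-2u+A\ge0$ and $B\ge u^2/2+u^3/3$,
$$
\begin{aligned}
4(q-p)-pq&=B(4-2u+A)+A(4+2u)-4u^2\\
&\ge u^3\Big(1-\frac{7u}{12}+\frac{u^2}8-\frac{u^3}{36}\Big).
\end{aligned}
$$
The bracket is decreasing and equals $1/9$ at $u=2$. So (11) applies.

*Case 2: $(2u-B)y-(2u+A)x$.* The quantity $4(q-p)-pq$ exceeds that of Case 1 by $4u(B-A)\ge0$.

*Case 3: $(u^2/4-A)x-(2E+B)y$.* This is negative, because $A\ge u^2/3$.

*Case 4: $(2E-B)y-(u^2/4+A)x$.* We have
$$2E-B=\sum_{k\ge2}\frac{(3-k)u^k}{k!}\le p:=\frac{u^2}2-\frac{u^4}{24},\qquad \frac{u^2}4+A\ge q:=\frac{7u^2}{12}.$$
Here $4(q-p)-pq=u^2\big(\frac13-\frac{u^2}8+\frac{7u^4}{288}\big)$. The bracket has negative discriminant as a quadratic in $u^2$, so it is positive.

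This proves (10), and hence Theorem 2. ∎

For Corollary 3, apply (2) to each of two rest points, taking $f$ to be the other. Adding gives $\langle d_1b_1-d_2b_2,Q_1-Q_2\rangle\ge0$. Theorem 2 then forces $Q_1=Q_2$. ∎

### A.3. Proof of Theorem 4

We use the limit-set theorem of stochastic approximation [23, Propositions 4.1 and 4.2, Theorem 5.7]. Consider bounded iterates $\theta_{K+1}=\theta_K+\eta_K(h(\theta_K)+N_{K+1})$, where $h$ is bounded and Lipschitz, the $N_K$ are bounded martingale differences, and the step sizes are as in (3). Almost surely, the set of limit points is nonempty, compact and invariant under $\dot\theta=h(\theta)$ in both time directions.

The mean update in (3) is the smooth field
$$h(\theta)=\sum_{s,a}d_{Q_\theta}(s,a)\,b_{Q_\theta}(s,a)\,\phi(s,a).$$
For each integer $R$, multiply the update by a Lipschitz cutoff that equals one on the ball of radius $R$ and vanishes outside radius $R+1$. The cited theorem applies to each modified process. Its conclusion therefore holds for (3) almost surely on the event that the iterates are bounded.

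Suppose $\limsup_K\|b_{Q_{\theta_K}}\|_\infty\le(1-\gamma)\tau$. The iterates are bounded, because $\|Q\|_\infty\le(1+\|b_Q\|_\infty)/(1-\gamma)$. Every point of their limit set $\Omega$ has error at most $(1-\gamma)\tau$.

If $\Omega$ had positive diameter, choose $\theta,\theta'\in\Omega$ attaining it. Theorem 2 gives $(h(\theta)-h(\theta'))^\top(\theta-\theta')<0$. Following the flow backward for a short time produces two points of $\Omega$ that are farther apart, a contradiction. So $\Omega$ is a single invariant point. There $h=0$, which is (2). ∎

### A.4. Proof of Theorem 5

Here $M$ denotes a polynomially bounded quantity as in the theorem, and may increase from line to line. Write $d^*,b^*,V^*$ for the objects attached to $Q^*$. Let $\|\cdot\|_*=\|\cdot\|_{d^*}$, and let $\mathbb E_*$ average over $a\sim\pi^*(\cdot|s)$.

**Step 1: local coordinates.** Write $Q=Q^*+u$ with $u\in\mathcal F$, and $\pi\propto\pi^*e^{w/\tau}$. Give $x=(u,w)$ the norm $\|x\|=\|u\|_\infty+\|w\|_\infty$. Let $\Lambda(w)=\tau\log\mathbb E_*e^{w/\tau}$. One iteration is the map $\Psi(u,w)=(u',w')$ given by
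$$\tilde w=w-\Lambda(w),\qquad y=\alpha\tilde w+(1-\alpha)u,\qquad V-V^*=\frac{\Lambda(y)}{1-\alpha},$$
$$w'=\tau\log\Big(\zeta e^{(y-\Lambda(y))/\tau}+(1-\zeta)e^{\tilde w/\tau}\Big),\qquad u'=\Pi_{\pi'}\big(b^*+\gamma P(V-V^*)\big),$$
where $\pi'=\pi^*e^{w'/\tau}$.

Each part of this map has polynomially bounded first and second derivatives near zero.

- A soft maximum has first derivative at most $1$ and second derivative at most $1/\tau$ in the sup norm.
- The resolvent $(I-\gamma P_\pi)^{-1}$ has norm at most $1/(1-\gamma)$. Hence $w'\mapsto d^{\pi'}$ has first and second derivatives at most $M$, from the sup norm to $\ell_1$.
- In a basis of $\mathcal F$ orthonormal for $d^*$, all feature vectors have Euclidean norm at most $\Gamma$. The Gram matrix under weights $d$ is within $\Gamma^2\|d-d^*\|_1$ of the identity, which controls its inverse and that inverse's derivatives.

Since $\|b^*\|_\infty\le1$, the derivative $L=D\Psi(0)$ satisfies
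$$\|\Psi(x)-Lx\|\le M\|x\|^2\quad\text{for }\|x\|\le1/M.\tag{12}$$

**Step 2: the linearization.** Now let $(u',w')=L(u,w)$ and $v=\mathbb E_*u$. Differentiating the formulas above and the normal equations gives
$$w'=(1-\chi)(w-\mathbb E_*w)+\chi(u-v),\qquad u'=\Pi_{\pi^*}(\gamma Pv+b^*S).$$
Here $S$ is the derivative of $\log d^\pi$ in the direction $w'$.

Apply Lemma 1 to $\pi^*$ and the policy proportional to $\pi^*e^{hw'/\tau}$, and let $h\to0$. This gives $\|S\|_*^2\le\|w'\|_*^2/((1-\gamma)\tau^2)$. Also, (5) and Jensen's inequality give $\|\gamma Pv\|_*\le\sqrt\gamma\|v\|_*$. Therefore
$$\|u'\|_*\le\sqrt\gamma\,\|v\|_*+\rho\sqrt{1-\gamma}\,\|w'\|_* .$$
Put $q=\gamma+\rho^2(1-\gamma)<1$. Cauchy–Schwarz and convexity give
$$\|u'\|_*^2\le q\big(\|v\|_*^2+\|w'\|_*^2\big),\qquad \|w'\|_*^2\le(1-\chi)\|w\|_*^2+\chi\|u-v\|_*^2 .$$
Since $\|u\|_*^2=\|v\|_*^2+\|u-v\|_*^2$, these combine to
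$$\frac1q\|u'\|_*^2+\Big(\frac1\chi-1\Big)\|w'\|_*^2\le\|u\|_*^2+\Big(\frac1\chi-1\Big)\|w\|_*^2.\tag{13}$$

**Step 3: proof of (a).** Let $(u_k,w_k)=L^kx$. Summing (13) and using regularity gives $\sum_k\|u_k\|_\infty^2\le M\|x\|^2$. We have $\|w_1\|_\infty\le2\|x\|$. For $k\ge1$, $\mathbb E_*w_k=0$, so
$$\|w_{k+1}\|_\infty^2\le(1-\chi)\|w_k\|_\infty^2+4\chi\|u_k\|_\infty^2 .$$
Consequently the norm $N(x)=\big(\sum_{k\ge0}\|L^kx\|^2\big)^{1/2}$ satisfies
$$\|x\|^2\le N(x)^2\le M\|x\|^2,\qquad N(Lx)^2=N(x)^2-\|x\|^2\le(1-1/M)N(x)^2 .$$
By (12), after enlarging $M$, we get $N(\Psi(x))\le(1-1/M)N(x)$ whenever $N(x)\le1/M$. This proves (a). The Neumann series also gives $\|(I-L)^{-1}\|\le M$.

Raising the temperature decreases $\rho$ and increases $\chi$. All these bounds therefore hold uniformly at regular rest points with temperature $t\ge\tau$.

**Step 4: the accurate rest points form a curve.** Let $Q^{(t)}$ be the regular rest point at temperature $t$. It satisfies $\|Q^{(t)}\|_\infty\le2/(1-\gamma)$. Let $G(Q,\beta)=\Pi_{\pi_Q}(r+\gamma PV_Q)$, computed at temperature $1/\beta$.

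This is the update (1) with $\sigma=0$ and $\zeta=1$. So Step 3 gives $\|(I-\partial_QG)^{-1}\|\le M$ at $(Q^{(t)},1/t)$. Also $\|\partial_\beta G\|_\infty\le M$ there, by Step 1 and
$$\partial_\beta\log\pi_Q=Q-\mathbb E_{\pi_Q}Q,\qquad 0\le\partial_\beta V_Q\le\tfrac12\|Q\|_\infty^2 .$$

The implicit function theorem gives a smooth branch of rest points through $Q^{(t)}$. At nearby temperatures $t'\ge\tau$, its error is less than $(1-\gamma)t'$. By Corollary 3, it coincides with $Q^{(t')}$. Hence
$$\|Q^{(t)}-Q^{(t')}\|_\infty\le M\,|1/t-1/t'|\quad\text{for all }t,t'\ge\tau.\tag{14}$$

As $t\to\infty$, the functions $Q^{(t)}$ converge to a solution of the projected Bellman equation of the uniform policy. That solution is unique, since by (5) the projected operator is a $\sqrt\gamma$-contraction in the corresponding occupancy norm. Thus $\|Q^{(t)}-Q_0\|_\infty\le M/t$.

**Step 5: proof of (b).** Let $M_0$ be a constant for (a) that is valid at all $t\ge\tau$. Let $\Delta^{(t)}$ be the distance in the theorem, defined at temperature $t$.

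Starting at temperature $T$ gives $\Delta^{(T)}\le3M/T$. This is at most $1/M_0$ for $T=\max\{\tau,3MM_0\}$. If $\max\{\tau,(1-h)t\}\le t'\le t$, then (14) gives, for any pair $(Q,\pi)$,
$$\Delta^{(t')}\le\Delta^{(t)}+\|Q^{(t)}-Q^{(t')}\|_\infty+2\big\|\tfrac{t'}tQ^{(t)}-Q^{(t')}\big\|_\infty\le\Delta^{(t)}+M_1h,$$
where $M_1\ge1$ is polynomially bounded. Choose $h=1/(2M_0M_1)$.

At each temperature, run $\lceil M_0\log(2M_0)\rceil$ iterations, which at least halves the distance. Then replace $t$ by $\max\{\tau,(1-h)t\}$. The distance is at most $1/M_0$ at the start of every stage. Temperature $\tau$ is reached within $1+h^{-1}\log(T/\tau)$ stages, and (a) completes the proof. ∎

### A.5. Proof of Lemma 6

Set
$$\lambda=\frac{\kappa}{\gamma(1+6\kappa)},\qquad c=(1-\gamma)\tau\,\frac{1+3\gamma\lambda}{1-6\gamma\lambda},\qquad \mu=\gamma\,\frac{1-6\lambda+3\gamma\lambda}{1-3\gamma\lambda}.$$
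Then $\kappa=\gamma\lambda/(1-6\gamma\lambda)$, and $c\to(1-\gamma)\tau$ as $\omega\to0$. Take $\omega$ small enough that $6\lambda<1$, $\kappa\le1/20$ and $c+4\tau\omega\le\varepsilon$. In particular, $0\le\mu\le\gamma$.

The initial state is uniform on $s_1,\dots,s_n$. In the table, $e_i$ is a unit vector and $a,\xi,\xi'\in\{\pm1\}$.

| State | Feature | Reward |
|---|---|---|
| $s_i$, with action $a$ | $ae_i$ | $c$ |
| $(i,\xi,\xi')$, absorbing | $\xi e_i$ | $\xi\xi'c$ |
| $o_\xi$, absorbing | $0$ | $\xi c$ |

Put $p_i=3-\sum_j|W_{ij}|\in[1,3]$. From $(s_i,a)$, draw an independent uniform sign $\xi$ and move as follows:

- with probability $1-6\lambda$, to $(i,a,a)$;
- for each $j$, with probability $\lambda|W_{ji}|$, to $(j,\xi,a\operatorname{sgn}W_{ji})$;
- with probability $\lambda p_i$, to $(i,\xi,\xi')$, where $\xi'$ is an independent sign with mean $\omega y_i/p_i$;
- with the remaining probability, which is at least $\lambda$, to $o_a$.

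**(i)** The features have disjoint supports and take values $\pm1$ there. Thus $\theta_i'$ is the weighted mean of feature times target over the support of feature $i$.

Multiply all occupancies by $n$. The state $s_i$ then has weight $1-\gamma$, and the states $(i,\cdot,\cdot)$ have total weight $\gamma(1-3\lambda)$. Because $\xi$ has mean zero, $PV(s_i,a)=(1-6\lambda)a\theta_i$. Therefore
$$
\begin{aligned}
(1-3\gamma\lambda)\theta_i'={}&(1-\gamma)\big[cm_i+\gamma(1-6\lambda)\theta_i\big]\\
&+\gamma\big[c(1-6\lambda)m_i+c\lambda(Wm+\omega y)_i+\gamma(1-3\lambda)\theta_i\big].
\end{aligned}
$$
This is (4), since $(1-\mu)(1-3\gamma\lambda)=(1-\gamma)(1+3\gamma\lambda)$.

**(ii)** By (4), rest points at temperature $t$ are the solutions of
$$\theta=\tau\big(m+\kappa(Wm+\omega y)\big),\qquad m=\tanh(\theta/t),$$
where scalar functions act coordinatewise. A solution exists by Brouwer's theorem.

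Put $m=\omega z$. For $t\ge\tau$ we have $|(t/\tau)\operatorname{artanh}m_i-m_i|\ge|m_i|^3/3$. Hence $\|z\|_\infty^3\le2\|z\|_\infty+1$, which gives $\|z\|_\infty<1.7$ and $\|\theta\|_\infty\le2\tau\omega$. The error is therefore at most $c+2\|\theta\|_\infty\le\varepsilon$.

Finally, under every policy,
$$\|Q_\theta\|_{d^\pi}^2=\frac{1-3\gamma\lambda}n\|\theta\|_2^2\ge\frac{\|Q_\theta\|_\infty^2}{2n}.\qquad∎$$

### A.6. Proof of Theorem 7

Use Lemma 6 with $m=\omega z$, and define
$$\Phi(z)=\frac{\operatorname{artanh}(\omega z)-\omega z}{\kappa\omega}=z^3+\tfrac35\omega^2z^5+\cdots .$$
All coefficients of this odd series are positive. Rest points at temperature $\tau$ correspond to solutions of $\Phi(z)=Wz+y$.

**(a)** Take $W=I$ and $y=0$. On $(0,1/\omega)$, the ratio $\Phi(z)/z$ increases from $0$ to $\infty$. So each coordinate has exactly three solutions.

**(b)** Take $y=0$ and $W=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. Let $f(z)=Wz-(z_1^3,z_2^3)$, and let $|\cdot|$ be the Euclidean norm. For $z\ne0$,
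$$1-|z|^2\le\frac{z\cdot f(z)}{|z|^2}\le1-\frac{|z|^2}2,\qquad \frac{z_1f_2(z)-z_2f_1(z)}{|z|^2}\ge1-\frac{|z|^2}4.\tag{15}$$
Below, $\omega$ is sufficiently small, and the constants in $O(\cdot)$ do not depend on the schedule.

A rest point satisfies $|z|^2=z\cdot\Phi(z)\ge|z|^4/2$. Hence $|z|^2\le2$ and $|f(z)|=O(\omega^2)|z|$. The second inequality in (15) then forces $z=0$, so the rest point is unique.

Start CPP with the uniform policy on the absorbing states. It stays uniform there and $V_K=Q_K$ there, so (4) applies. Define $h$ by
$$\theta/\tau-\operatorname{artanh}m=\kappa\omega h.$$
The policy update is
$$m'=(1-\zeta)m+\zeta\tanh\big(\operatorname{artanh}m+(1-\alpha)\kappa\omega h\big).$$
For bounded $z$ and $h$, the mean value theorem and (4), applied with $m'$, give
$$
\begin{aligned}
z'&=z+\chi\kappa\big(h+O(\omega^2)|h|\big),\\
h'&=\mu(1-\chi)h+(1-\mu)f(z')+O(\omega^2)(|h|+|z|).
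\end{aligned}\tag{16}
$$

We claim that the following conditions are preserved:
$$0<|z|^2\le3,\qquad |h-pf(z)|\le\omega|z|\ \text{ for some }p\in[1-\gamma,1].\tag{17}$$
They hold initially if $z_0\ne0$ is small and $h_0=f(z_0)$. Such initial pairs are arbitrarily close to the rest point.

Under (17), $|h|=O(|z|)$ and $|z'-z|=O(\omega^2)|z|$. Put $p'=\mu(1-\chi)p+1-\mu$, which lies in $[1-\gamma,1]$. Then (16) gives
$$|h'-p'f(z')|\le(\gamma\omega+O(\omega^2))|z|\le\omega|z'|,\qquad z'=z+\chi\kappa\big(pf(z)+O(\omega)|z|\big).$$
By (15), there is a constant $c_0>0$ such that:

- $|z|$ does not increase when $5/2\le|z|^2\le3$;
- $\log|z|$ increases by at least $c_0\chi\kappa$ when $|z|^2\le1/2$;
- the polar angle of $z$ increases by at least $c_0\chi\kappa$ and at most $O(\omega^2)$.

The first item and the small relative step size complete the proof of (17). The second rules out convergence to zero. Also, (17) implies $\|\theta\|_\infty\le2\tau\omega$, so every iterate has error at most $\varepsilon$.

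If $\sum_K\chi_K=\infty$, then eventually $|z|\ge1/2$, and $z$ circles the origin infinitely often in small steps. Thus $z_1+z_2$ exceeds $1/2$ and falls below $-1/2$ infinitely often. The move to $o_a$ has probability $3\lambda$, so
$$J(\pi)=c(1-6\gamma\lambda)+\tfrac32\gamma\lambda c\,\omega\,(z_1+z_2).$$
This proves (b).

**(c)** A Pure-Circuit instance asks for an assignment of $0$, $1$ or $\bot$ to its nodes, subject to the following gates.

- COPY: an input in $\{0,1\}$ is copied to the output.
- NOR: the output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- PURIFY: at least one of the two outputs is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

The problem is PPAD-complete even when each node is the output of exactly one gate and the input of exactly one gate [17, Corollary 2.3].

Give each node $k$ two coordinates, $z_k$ and $z_{\bar k}$. Choose $W$ and $y$ so that $(Wz+y)_k=z_{\bar k}$, and
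$$(Wz+y)_{\bar k}=\begin{cases}z_i,&k\text{ is the output of COPY}(i),\\-z_i-z_j-1,&k\text{ is the output of NOR}(i,j),\\ z_i+0.4,&k\text{ is the first output of PURIFY}(i),\\ z_i-0.4,&k\text{ is the second output of PURIFY}(i).\end{cases}$$
The absolute row and column sums of $W$ are at most $2$. Fix a rational $\omega$ small enough that $|\Phi(z)-z^3|\le0.005$ on $[-1.7,1.7]$. The MDP is then rational and can be built in polynomial time.

Set $\delta=0.005(1-\gamma)\tau\kappa\omega$. Given a $\delta$-rest point $Q_\theta$, put $z=\omega^{-1}\tanh(\theta/\tau)$. By (4), $\|\Phi(z)-Wz-y\|_\infty\le0.005$. Hence $\|z\|_\infty^3\le2\|z\|_\infty+1.005$, so $\|z\|_\infty<1.7$. In every coordinate $\ell$,
$$|z_\ell^3-(Wz+y)_\ell|\le0.01 .$$
It follows that $|z_k|<1.2$ at every circuit node. If $(Wz+y)_{\bar k}\ge0.4$, then $z_{\bar k}>0.7$ and $z_k>0.85$. The symmetric statement holds for values at most $-0.4$.

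Compute each $z_k$ to within $0.01$. Assign $1$ if the result exceeds $0.82$, assign $0$ if it is below $-0.82$, and assign $\bot$ otherwise. A node assigned $1$ has $z_k\ge0.8$, and every node with $z_k>0.85$ is assigned $1$. The same holds symmetrically for $0$.

Each gate is satisfied:

- For COPY, a pure input gives an affine form of magnitude at least $0.8$ with the correct sign.
- For NOR, the affine form is at least $0.6$ when both inputs are $0$, and at most $-0.6$ when either is $1$.
- For PURIFY, either $z_i+0.4\ge0.4$ or $z_i-0.4\le-0.4$, so one output is pure. If $|z_i|\ge0.8$, both outputs copy the input. ∎

### A.7. Proof of Corollary 8

Hardness is Theorem 7(c), with $\Gamma=\lceil\sqrt{2n}\rceil$.

For the upper bound, apply Theorem 5(b) with any fixed rational $\sigma\ge0$ and $\zeta\in(0,1]$. The map $G$ from Section A.4 is $M$-Lipschitz near $Q^*$. Thus $\Delta_K\le\delta/M$, for a sufficiently large polynomial $M$, gives a $\delta$-rest point.

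The initialization and each iteration consist of linear systems of polynomial size and evaluations of exponentials and logarithms. The contraction in Step 3 of Section A.4 tolerates a perturbation of $\delta/M'$ per iteration, for a larger polynomial $M'$. Since $\gamma$ and $\tau$ are fixed, all action probabilities along the run are at least a constant times $1/|\mathcal A|$. Polynomially many bits of precision therefore suffice. ∎
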